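\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\dnec}{\widetilde{\Box}}
\newcommand{\dposs}{\widetilde{\Diamond}}
\newcommand{\ty}{{\bullet}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{Y}}
\newcommand{\states}[1]{\llbracket #1\rrbracket}
\newcommand{\nm}{\mathrm{nm}}

\title{Two Standpoints Rule Out a Finite Schematic Axiomatisation of Propositional Defeasible Standpoint Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Axiomatisability of Defeasible Standpoint Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Leisegang, Meyer and Varzinczak introduced Propositional Defeasible Standpoint Logic (PDSL) with a partial list of postulates. We ask whether finitely many further postulates can complete the list, and show that they can exactly when the vocabulary has a single standpoint symbol. With two or more, no finite set of schematic axioms and rules without side conditions is sound and complete. We settle the same question for all eight fragments determined by the three defeasible operators, over every non-empty set of standpoint symbols, and give explicit calculi in the positive cases. With defeasible necessity and $N\geq2$ symbols, every axiomatisation of this kind has a rule mentioning at least one eighth of the $2^{2^N}$ inequivalent standpoint expressions. Finally, we obtain finite complete calculi over every vocabulary by allowing either one rule with a freshness condition or situated standpoint conditionals.
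\end{abstract}

\section{Introduction}

Standpoint logics describe several, possibly conflicting, points of view in one language~\cite{GR21}. Each standpoint is a set of \emph{precisifications}, and $\Box_s\alpha$ says that $\alpha$ is true in all precisifications of~$s$. Propositional Defeasible Standpoint Logic (PDSL), due to Leisegang, Meyer and Varzinczak~\cite{LMV25}, orders the precisifications by typicality and has three operators that refer to this order. Defeasible necessity $\dnec_e\alpha$, adapted from Britz and Varzinczak~\cite{BV18}, says that the most typical precisifications of~$e$ satisfy~$\alpha$. Defeasible sharpening $e\lesssim d$ says that they belong to~$d$. The conditional $\alpha\leadsto\beta$ says that the current precisification satisfies $\beta$ if it is a most typical instance of~$\alpha$. Here $e$ and $d$ are Boolean combinations of standpoints.

Classical standpoint logic is characterised by a short list of postulates, and so is the preferential semantics of Kraus, Lehmann and Magidor (KLM)~\cite{KLM90}. Leisegang et al.\ prove several postulates for PDSL, including the KLM postulates for~$\lesssim$, and point out that their list is partial. It is natural to expect that a few interaction principles would complete it. The goal of this paper is to find out when that expectation is correct. The following example shows what can go wrong. We write $\ty\alpha$ for $\neg(\alpha\leadsto\bot)$, which is true exactly at the most typical instances of~$\alpha$.

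\begin{example}\label{ex:town}
A town consults a cyclists' standpoint $s$ and a drivers' standpoint~$t$. The typical road user takes the cyclists' view: $s\cup t\lesssim s$. It does not follow that $t\lesssim s$, because a typical precisification of $t$ may lie outside $s$ and be less typical than one in $s\setminus t$.

Now suppose that all of $s\setminus t$ supports a car-free centre, $\Box_{s\setminus t}q$, and that each precisification of $t\setminus s$ supports one of $n$ parking plans, $\Box_{t\setminus s}(p_1\vee\dots\vee p_n)$. Suppose also that every supporter of a plan is maximally typical among those who support that plan or~$q$:
\[\Box_*(p_i\to\ty(p_i\vee q))\qquad(1\leq i\leq n).\]
Then nothing in $s\setminus t$ is more typical than anything in $t\setminus s$, and $t\lesssim s$ does follow. We cannot merge the $n$ hypotheses into one about $p_1\vee\dots\vee p_n$, as that would also forbid one plan from being more typical than another.
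\end{example}

We prove that this inference cannot be derived from \emph{any} validity-preserving schematic rules with fewer than $n$ conditionals each. Hence PDSL has no finite schematic axiomatisation once there are two standpoint symbols. A second obstruction involves no conditionals, and forces the rules for $\dnec$ to grow doubly exponentially with the number of symbols. Completeness theorems show that these two obstructions account for every failure of finite axiomatisability among the fragments given by the three operators. We also show that the extension of PDSL by situated conditionals, recently proposed for other purposes~\cite{LMV26}, is finitely axiomatisable.

Section~\ref{sec:prelim} recalls PDSL and fixes the notion of a calculus. Section~\ref{sec:calculi} presents the complete calculi. Section~\ref{sec:limits} gives the two lower bounds and the classification. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude. The proofs are in the appendix.

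\section{Preliminaries}\label{sec:prelim}

Let $\mathcal P$ be a countably infinite set of atoms and $\SSS$ a non-empty, finite or countable set of standpoint symbols. The universal standpoint $*$ is not counted among them. Following~\cite{LMV25}, the set $\EE$ of standpoint expressions and the sentences of PDSL are given by
\[
e::=*\mid s\mid -e\mid e\cap e,\qquad
\alpha::=\top\mid p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box_e\alpha\mid e\lesssim e\mid\dnec_e\alpha\mid\alpha\leadsto\alpha,
\]
where $s\in\SSS$ and $p\in\mathcal P$. We use the usual Boolean abbreviations in both sorts, and the duals $\Diamond_e$ and $\dposs_e$. We write $e\leq d$ for $\Box_{e\setminus d}\bot$, and $e\equiv d$ for $(e\leq d)\wedge(d\leq e)$. An \emph{index} of a sentence is an expression occurring in it as a subscript or as a side of~$\lesssim$.

A \emph{state-preferential standpoint structure} (SPSS) is a tuple $(\Pi,\sigma,\gamma,\prec)$. Here $\Pi$ is a set of precisifications, or \emph{points}, $\gamma:\Pi\to2^{\mathcal P}$ is a valuation, and $\prec$ is a well-founded strict partial order. The map $\sigma:\EE\to2^\Pi$ preserves the Boolean operations, with $\sigma(*)=\Pi$ and $\sigma(s)\neq\emptyset$ for $s\in\SSS$. A \emph{frame} is an SPSS without its valuation. The set $\states\alpha$ of points satisfying $\alpha$ is defined as usual for atoms and Boolean connectives, and otherwise by
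\[
\begin{array}{lcl}
\pi\in\states{\Box_e\alpha}&\text{ iff }&\sigma(e)\subseteq\states\alpha,\\
\pi\in\states{\dnec_e\alpha}&\text{ iff }&\min\sigma(e)\subseteq\states\alpha,\\
\pi\in\states{e\lesssim d}&\text{ iff }&\min\sigma(e)\subseteq\sigma(d),\\
\pi\in\states{\alpha\leadsto\beta}&\text{ iff }&\pi\notin\min\states\alpha\text{ or }\pi\in\states\beta.
\end{array}
\]
Minima are taken with respect to $\prec$, so $\states{\ty\alpha}=\min\states\alpha$. A sentence is \emph{valid} if it holds at every point of every SPSS. A finite set $\mathcal K$ preferentially entails $\alpha$ in the sense of~\cite{LMV25} iff $\Box_*\bigwedge\mathcal K\to\alpha$ is valid, so we consider only validity.

For $O\subseteq\{\lesssim,\dnec,\leadsto\}$, the fragment $\Lang(O)$ has the Boolean connectives, the modalities $\Box_e$ and the operators in~$O$. A \emph{cell} over $N$ given symbols is an intersection containing exactly one of $s$ and $-s$ for each of them. Up to Boolean equivalence, each expression over these symbols is the union of a unique set of cells, with which we identify it. There are thus $2^{2^N}$ inequivalent expressions.

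\begin{definition}\label{def:calculus}
A \textbf{rule} of a language is a finite list $\phi_1,\dots,\phi_k/\psi$ of its sentences. It is an axiom if $k=0$. Its \textbf{instances} arise by uniformly substituting sentences of the language for atoms. A set of rules \textbf{axiomatises} the language if the sentences derivable using their instances are exactly the valid ones.

A \textbf{scheme} is a rule whose expressions may contain variables ranging over $\EE$ or over $\SSS$. It stands for all rules obtained by giving values to these variables. A language is \textbf{finitely axiomatisable} if finitely many schemes axiomatise it.
\end{definition}

Schemes may mention particular standpoint symbols and may depend on~$\SSS$. Call a rule \emph{admissible} if each of its instances with valid premises has a valid conclusion. Every rule of an axiomatisation is admissible, since valid premises are derivable. Our lower bounds assume nothing more about the rules.

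\section{Postulates and Complete Calculi}\label{sec:calculi}

We display the substitutable atoms of a scheme as Greek letters. The base calculus $\mathbf B$ consists of a finite basis for propositional logic, modus ponens, the rule $\alpha/\Box_*\alpha$, and the following schemes.
\begin{description}
\item[(B1)] $\Box_e(\alpha\to\beta)\to(\Box_e\alpha\to\Box_e\beta)$.
\item[(B2)] $\Box_*\alpha\to\alpha\wedge\Box_e\alpha$.
\item[(B3)] $G\to\Box_*G$ and $\neg G\to\Box_*\neg G$, where $G$ is any of $\Box_e\alpha$, $\dnec_e\alpha$ and $e\lesssim d$ available in the language.
\item[(B4)] $(e\leq d)\to(\Box_d\alpha\to\Box_e\alpha)$.
\item[(B5)] $\Box_e\alpha\wedge\Box_d\alpha\to\Box_{e\cup d}\alpha$.
\item[(B6)] $\Box_{-*}\bot$, and $\Diamond_s\top$ for $s\in\SSS$.
\item[(B7)] $e\equiv d$ for each identity $e=d$ of a finite equational basis for Boolean algebras, and the implications saying that $\equiv$ is an equivalence relation compatible with $-$ and~$\cap$.
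\end{description}

Each defeasible operator has its own group of postulates. The group $\mathbf P$ contains six KLM postulates from~\cite[Proposition~3]{LMV25} and a consistency postulate:
\[
\begin{array}{ll}
\text{(Ref)}& e\lesssim e\\
\text{(LLE)}& (e\equiv d)\wedge(e\lesssim g)\to(d\lesssim g)\\
\text{(RW)}& (e\lesssim d)\wedge(d\leq g)\to(e\lesssim g)\\
\text{(And)}& (e\lesssim d)\wedge(e\lesssim g)\to(e\lesssim d\cap g)\\
\text{(Or)}& (e\lesssim d)\wedge(g\lesssim d)\to(e\cup g\lesssim d)\\
\text{(CM)}& (e\lesssim d)\wedge(e\lesssim g)\to(e\cap g\lesssim d)\\
\text{(Con)}\quad& (e\lesssim -*)\to\Box_e\bot.
\end{array}
\]
The group $\mathbf D$ for defeasible necessity is:
\[
\begin{array}{ll}
\text{(D1)}\quad& \dnec_e(\alpha\to\beta)\to(\dnec_e\alpha\to\dnec_e\beta)\\
\text{(D2)}& \Box_e\alpha\to\dnec_e\alpha\\
\text{(D3)}& \dnec_e\bot\to\Box_e\bot\\
\text{(D4)}& (e\equiv d)\wedge\dnec_e\alpha\to\dnec_d\alpha\\
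\text{(D5)}& \dnec_e\alpha\wedge\dnec_d\alpha\to\dnec_{e\cup d}\alpha.
\end{array}
\]
Of these, (D2) and (D5) come from~\cite[Propositions~1 and~2]{LMV25}. The group $\mathbf T$ for the conditional is:
\[
\begin{array}{ll}
\text{(T0)}\quad& (\alpha\leadsto\beta)\leftrightarrow(\ty\alpha\to\beta)\\
\text{(T1)}& \ty\alpha\to\alpha\\
\text{(T2)}& \ty\alpha\wedge\ty\beta\to\ty(\alpha\vee\beta)\\
\text{(T3)}& \Box_*(\ty\alpha\to\beta)\wedge\alpha\wedge\ty\beta\to\ty\alpha\\
\text{(T4)}& \alpha\to\Diamond_*\ty\alpha.
\end{array}
\]

Defeasible necessity also obeys a less familiar principle. A typical point of $e$ is typical for every smaller standpoint containing it, so the usual beliefs of all those standpoints must be compatible. Thus the sentence
\[
\chi_k:=\Box_g\neg\bigwedge_{i=1}^k\alpha_i\ \wedge\ \bigwedge_{i=1}^k\big((g\leq d_i)\wedge(d_i\leq e)\wedge\dnec_{d_i}\alpha_i\big)
\]
implies that no typical point of $e$ lies in~$g$. We use this in two forms, together with a reciprocity postulate:
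\[
\begin{array}{ll}
(\mathrm H_k)& \chi_k\wedge\dnec_e\beta\to\dnec_{e\setminus g}\beta\\
(\mathrm H'_k)& \chi_k\to(e\lesssim-g)\\
\text{(Rec)}\quad& (e\lesssim d)\wedge(d\lesssim e)\wedge\dnec_e\alpha\to\dnec_d\alpha.
\end{array}
\]
Two further postulates connect $\dnec$ with the conditional:
\[
\begin{array}{ll}
\text{(M1)}\quad& \Box_{-e}\neg\ty\alpha\to\dnec_e(\alpha\to\ty\alpha)\\
\text{(M2)}& \Box_{-e}(\ty\alpha\to\beta)\wedge\dnec_e(\beta\vee(\alpha\wedge\neg\ty\alpha))\wedge\dnec_e\delta\to\Box_e(\ty\beta\to\delta).
\end{array}
\]
Finally, when $\SSS=\{s\}$, defeasible sharpening can be eliminated. For this case let $\mathbf E$ consist of (LLE), the scheme $(*\lesssim d)\leftrightarrow\Box_{-d}\neg\ty\top$, and the three schemes $(e\lesssim d)\leftrightarrow(e\leq d)$ with $e\in\{s,-s,-*\}$.

\begin{theorem}[Calculi for fragments]\label{thm:fragments}
\begin{enumerate}
\item For every $\SSS$, the calculi $\mathbf B$, $\mathbf B+\mathbf P$ and $\mathbf B+\mathbf T$ axiomatise $\Lang(\emptyset)$, $\Lang(\lesssim)$ and $\Lang(\leadsto)$, respectively.
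\item Let $|\SSS|=N$ be finite and $k=2^{2^N}$. Then $\mathbf B+\mathbf D+(\mathrm H_k)$ axiomatises $\Lang(\dnec)$, and $\mathbf B+\mathbf P+\mathbf D+(\mathrm{Rec})+(\mathrm H'_k)$ axiomatises $\Lang(\lesssim,\dnec)$.
\item Let $|\SSS|=1$ and ${\leadsto}\in O$. Then $\Lang(O)$ is axiomatised by $\mathbf B+\mathbf T$, extended by $\mathbf E$ if ${\lesssim}\in O$, and by $\mathbf D+(\mathrm{M1})+(\mathrm{M2})$ if $\dnec\in O$.
\end{enumerate}
\end{theorem}

For the full logic over arbitrary vocabularies we give two calculi. Both supply something that PDSL lacks, namely sentences that locate the current point relative to a standpoint. The first uses a fresh atom as a name. Put $\nm(e,\alpha):=\Box_e\alpha\wedge\Box_{-e}\neg\alpha$, and consider
\[
\begin{array}{ll}
\text{(N1)}& \nm(e,\alpha)\to\big(\dnec_e\beta\leftrightarrow\Box_*(\ty\alpha\to\beta)\big)\\
\text{(N2)}& \nm(e,\alpha)\to\big((e\lesssim d)\leftrightarrow\Box_{-d}\neg\ty\alpha\big)\\
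\text{(Name)}\quad& \text{from }\nm(e,p)\to\phi\text{ infer }\phi,\text{ provided that the atom }p\text{ is not in }\phi.
\end{array}
\]
Because of its side condition, (Name) is not a scheme in the sense of Definition~\ref{def:calculus}.

The second calculus enlarges the language. Let $\Lang^+$ be PDSL with the \emph{situated conditionals} $\alpha\leadsto_e\beta$ of~\cite{LMV26}, for arbitrary $e$, $\alpha$ and~$\beta$. Such a conditional holds at $\pi$ iff $\pi\notin\min(\sigma(e)\cap\states\alpha)$ or $\pi\in\states\beta$. Write $\ty_e\alpha$ for $\neg(\alpha\leadsto_e\bot)$, and let $\mathbf S$ consist of:
\[
\begin{array}{ll}
\text{(S0)}\quad& (\alpha\leadsto_e\beta)\leftrightarrow(\ty_e\alpha\to\beta),\qquad
\dnec_e\alpha\leftrightarrow\Box_*(\ty_e\top\to\alpha),\\
& (e\lesssim d)\leftrightarrow\Box_{-d}\neg\ty_e\top\\
\text{(S1)}& \ty_e\alpha\to\alpha\wedge\ty\ty_e\alpha\\
\text{(S2)}& \Box_{-e}\neg\ty_e\alpha\\
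\text{(S3)}& \Box_*(\ty_e\alpha\to\beta)\to\Box_e(\alpha\wedge\ty\beta\to\ty_e\alpha)\\
\text{(S4)}& \Diamond_e\alpha\to\Diamond_*\ty_e\alpha.
\end{array}
\]

\begin{theorem}[Calculi for the full logic]\label{thm:full}
For every $\SSS$:
\begin{enumerate}
\item A sentence of PDSL is valid iff it is derivable in $\mathbf B+\mathbf T+(\mathrm{N1})+(\mathrm{N2})+(\mathrm{Name})$.
\item The finitely many schemes $\mathbf B+\mathbf T+\mathbf S$ axiomatise $\Lang^+$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds and Classification}\label{sec:limits}

We now show that the restrictions on $\SSS$ in Theorem~\ref{thm:fragments} are necessary. Given distinct $s,t\in\SSS$, name their four cells
\[z=s\cap t,\qquad u=s\setminus t,\qquad v=t\setminus s,\qquad b=-(s\cup t).\]
Take distinct atoms $p_1,\dots,p_n,q,r,l$, write $\bar p$ for $p_1\vee\dots\vee p_n$, and put
\begin{align*}
\eta_n&:=\Box_v\bar p\wedge\textstyle\bigwedge_{i=1}^n\Box_*(p_i\to\ty(p_i\vee q)),\\
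\kappa_n&:=\eta_n\wedge\Box_uq\wedge(s\cup t\lesssim s)\wedge\neg(t\lesssim s),\\
\kappa'_n&:=\eta_n\wedge\Box_u(q\vee l)\wedge\dnec_s\neg l\wedge\dnec_{u\cup v}\neg\bar p\wedge\dnec_t\neg r\wedge\dposs_zr.
\end{align*}
The sentence $\neg\kappa_n$ expresses the inference of Example~\ref{ex:town}, and $\neg\kappa'_n$ is a variant that uses $\dnec$ in place of~$\lesssim$. Each has exactly $n$ occurrences of~$\leadsto$.

\begin{theorem}[Number of conditionals]\label{thm:cond}
Let $|\SSS|\geq2$, ${\leadsto}\in O$ and $n\geq1$. The sentences $\neg\kappa_n$ and $\neg\kappa'_n$ are valid, but neither is derivable from admissible rules of $\Lang(O)$ that have fewer than $n$ occurrences of $\leadsto$ each. Hence, if $O$ also contains $\lesssim$ or $\dnec$, then $\Lang(O)$ is not finitely axiomatisable.
\end{theorem}

The proof projects a frame onto a chain of levels. One special point can be sent to any of $n$ levels without affecting what the standpoint operators observe. A conditional notices the special point only if its level is the least one satisfying the antecedent. A rule with fewer than $n$ conditionals therefore leaves a level at which the point goes unnoticed, whereas $\eta_n$ inspects all $n$ levels.

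The second bound hides a point in a similar way, this time among doubly exponentially many positions. Each index can inspect only one of them.

\begin{theorem}[Number of indices]\label{thm:index}
Let $\dnec\in O$, and let $N$ be an integer with $2\leq N\leq|\SSS|$. Every set of rules that axiomatises $\Lang(O)$ contains a rule with at least $2^{2^N-3}$ pairwise inequivalent indices.
\end{theorem}

For $|\SSS|=N$ this is within a factor of eight of the number of all inequivalent expressions. In particular, the doubly exponential size of the calculi in Theorem~\ref{thm:fragments}(2) is unavoidable. With five standpoints, some rule must mention more than $5\cdot10^8$ expressions. Together, the results give the following classification.

\begin{theorem}[Classification]\label{thm:class}
The fragment $\Lang(O)$ is finitely axiomatisable exactly in the cases marked ``yes'':
\begin{center}\upshape
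\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ccc}
$O$ & $|\SSS|=1$ & $2\leq|\SSS|<\infty$ & $\SSS$ infinite\\\hline
$\emptyset$, $\{\lesssim\}$, $\{\leadsto\}$ & yes & yes & yes\\
$\{\dnec\}$, $\{\lesssim,\dnec\}$ & yes & yes & no\\
$\{\lesssim,\leadsto\}$, $\{\dnec,\leadsto\}$, $\{\lesssim,\dnec,\leadsto\}$ & yes & no & no
\end{tabular}
\end{center}
\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is that of Leisegang et al. Their paper~\cite{LMV25} gives the postulates credited above and a tableau method. Tableaux use labels and auxiliary relations, and so fall outside Definition~\ref{def:calculus}. That paper also observes a possible doubly exponential blow-up in one translation into classical standpoint logic. Theorem~\ref{thm:index} shows that a blow-up of this order affects every schematic axiomatisation. The sequel~\cite{LMV26} introduces situated conditionals in order to study non-monotonic entailment. It verifies the KLM postulates for them and gives the definition of $\dnec_e$ used in (S0). Standpoints that hold defeasible beliefs are treated, with a different semantics, in~\cite{LMR26}. We know of no earlier complete Hilbert calculus for PDSL or $\Lang^+$, and of no earlier result on their finite axiomatisability.

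The notation $\ty$ comes from propositional typicality logic, which is interpreted over ranked models~\cite{BCMV19}. Up to negating its argument, $\ty$ is also Steinsvold's operator of false belief~\cite{St11}. The postulates (T1) and (T2) are his axioms, and (T2) is the binary form of Sen's expansion condition~\cite{Sen71}. Fan~\cite{Fan24} axiomatises false belief over transitive frames. He shows that the underlying box is not definable, but is ``almost definable''. The first phenomenon lies behind Theorem~\ref{thm:cond}, and the idea of the second is used in our completeness proof for~$\mathbf T$. Our setting adds well-foundedness, the universal modality and standpoints. Termination in our tree construction follows the usual argument for provability logic~\cite{Bo93}.

Gabbay and Schlechta~\cite{GS08} show that cumulativity splits into infinitely many conditions when the domain of a choice function is not closed under unions. Our (T3) is the first of their conditions. PDSL has a related feature, since there is no union of a standpoint with a sentence. However, each of its two sorts is closed under all Boolean operations, and in Theorem~\ref{thm:cond} one sort may be fixed and finite. Moreover, $\Lang^+$ has no mixed unions in its syntax either, and is finitely axiomatisable.

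Three general techniques are borrowed. Refuting finite axiomatisability by structures that look representable to every small axiom goes back at least to Monk~\cite{Monk64}. The substitution in Lemma~\ref{lem:rule} is the standard one from unification in discriminator varieties~\cite{Burris92}. The rule (Name) is in the style of Gabbay's irreflexivity rule~\cite{Gabbay81}.

\section{Conclusion}\label{sec:concl}

The postulates of PDSL can be completed by finitely many schemes when there is one standpoint symbol, and cannot when there are more. Without conditionals, every finite vocabulary admits a finite calculus, but in the presence of defeasible necessity its size must be doubly exponential. A naming rule removes both difficulties. So do situated conditionals, which gives a proof-theoretic reason to adopt them.

Our counterexamples use incomparable precisifications, and we have not determined the classification over ranked structures. It would also be useful to have a simple infinite family of schemes that axiomatises full PDSL without (Name).

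\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:calculi}}

\subsubsection*{Soundness.}
For subsets $A,B$ of an SPSS,
\begin{equation}\label{eq:smooth}
\min A\subseteq B\quad\text{implies}\quad A\cap\min B\subseteq\min A,
\end{equation}
because a non-minimal point of $A$ lies above a point of $\min A$. This gives (T3) and (S3). It also shows that $\min A=\min B$ whenever $\min A\subseteq B$ and $\min B\subseteq A$, which gives (Rec).

If $\chi_k$ holds, a point of $\sigma(g)\cap\min\sigma(e)$ would be minimal in every $\sigma(d_i)$ and would satisfy every $\alpha_i$, which is impossible. This gives $(\mathrm H'_k)$. It follows that $\min\sigma(e)=\min\sigma(e\setminus g)$, which gives $(\mathrm H_k)$.

If a point of $\min\sigma(e)$ satisfies $\alpha\wedge\neg\ty\alpha$, then below it is a point that satisfies $\ty\alpha$ and lies outside $\sigma(e)$. This gives (M1). For (M2), assume its antecedent and let $\pi\in\sigma(e)\cap\min\states\beta$. Suppose that some $\pi'\prec\pi$ lies in $\min\sigma(e)$. Then $\pi'$ fails $\beta$, so it satisfies $\alpha\wedge\neg\ty\alpha$. Hence some $\pi''\prec\pi'$ outside $\sigma(e)$ satisfies $\ty\alpha$, and therefore $\beta$. This contradicts $\pi\in\min\states\beta$. So $\pi\in\min\sigma(e)$, and $\pi$ satisfies~$\delta$.

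For $\mathbf E$, note that with one symbol $\sigma(d)$ either includes a given cell or is disjoint from it. The rule (Name) preserves validity because $p$ can be reinterpreted as $\sigma(e)$ without affecting~$\phi$. The remaining postulates are immediate from the semantics and~\eqref{eq:smooth}.

\subsubsection*{The canonical setting.}
Fix one of our calculi, leaving out (Name), and a consistent sentence~$\phi$. We shall satisfy $\phi$ in an SPSS. Let $\Gamma$ be a maximal consistent set containing $\phi$. Let $W$ be the set of maximal consistent sets that include $\{\alpha\mid\Box_*\alpha\in\Gamma\}$, and put $|\alpha|=\{x\in W\mid\alpha\in x\}$. As usual, $\Gamma\in W$, and $|\alpha|=W$ iff $\Box_*\alpha\in\Gamma$. The sets $|\alpha|$ form the algebra $\Alg$ of clopen sets of a compact topology on~$W$. By (B3), all members of $W$ agree on sentences of the forms $\Box_e\alpha$, $\dnec_e\alpha$ and $e\lesssim d$.

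Choose a finite non-empty $\SSS_0\subseteq\SSS$ containing the symbols of $\phi$, and let $X$ be its set of cells. We consider expressions over $\SSS_0$. Define the closed sets
\[
R_e=\bigcap\{|\alpha|\mid\Box_e\alpha\in\Gamma\},\qquad
T_e=\bigcap\{|\alpha|\mid\dnec_e\alpha\in\Gamma\},
\]
the second only when $\mathbf D$ is present. By (B1), (B2), (D1), (D2) and compactness,
\begin{equation}\label{eq:filters}
\Box_e\alpha\in\Gamma\iff R_e\subseteq|\alpha|,\qquad
\dnec_e\alpha\in\Gamma\iff T_e\subseteq|\alpha|.
\end{equation}
By (B7) and the completeness of equational logic, $e\equiv d$ is derivable for every Boolean identity $e=d$. Applying this to $e\setminus d=-*$, with (B4) and (B6), we derive $e\leq d$ for every Boolean inclusion. So, by (B4) and (D4), $R_e$ and $T_e$ depend only on the set of cells~$e$. From (B2), (B4)--(B6) and $\mathbf D$ we obtain
\begin{gather*}
R_e=\textstyle\bigcup_{c\in e}R_c,\qquad R_*=W,\qquad R_s\neq\emptyset,\\
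T_e\subseteq R_e,\qquad T_{e\cup d}\subseteq T_e\cup T_d,\qquad R_e\neq\emptyset\Rightarrow T_e\neq\emptyset.
\end{gather*}

In each model built below, every point has a \emph{label} in $W$ and a \emph{cell} in~$X$. The label determines $\gamma$ and the cell determines $\sigma$. Symbols outside $\SSS_0$ denote the whole model. The \emph{truth lemma} is the assertion that each subsentence of $\phi$ holds at a point iff it belongs to the point's label. In every case each $x\in R_c$ will label a point of cell~$c$. Thus all standpoint symbols denote non-empty sets and $\Gamma$ is a label, so the truth lemma suffices for completeness.

\subsubsection*{Completeness without conditionals.}
We prove the cases of Theorem~\ref{thm:fragments} with $O\subseteq\{\lesssim,\dnec\}$. If ${\lesssim}\in O$, then (Ref), (LLE), (RW) and (And) give, for each $e\subseteq X$, a set $C(e)\subseteq e$ such that $(e\lesssim d)\in\Gamma$ iff $C(e)\subseteq d$. These sets have the following properties.
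\begin{description}
\item[(C1)] If $d\subseteq e$, then $C(e)\cap d\subseteq C(d)$. This is (Or) applied to $d$ and $e\setminus d$.
\item[(C2)] If $C(e)\subseteq d\subseteq e$, then $C(d)=C(e)$. This follows from (CM) and (C1).
\item[(C3)] For a cell $c$, we have $c\in C(c)$ iff $R_c\neq\emptyset$. This follows from (Con), (Ref) and (RW).
\end{description}

For $c\in U\subseteq X$, call $(x,c,U)$ \emph{good} if $x\in R_c$ and
\begin{itemize}
\item when ${\lesssim}\in O$, we have $c\in C(U)$;
\item when $\dnec\in O$, we have $x\in T_d$ for all $d$ with $c\in d\subseteq U$.
\end{itemize}
Fix $e\subseteq X$ and put $U_0=X$. As long as there is a good triple $(x_i,c_i,U_i)$ with $c_i\notin e$, choose one and put $U_{i+1}=U_i\setminus\{c_i\}$. The process stops at some $U\supseteq e$ such that every good triple $(x,c,U)$ has $c\in e$.

\begin{lemma}\label{lem:good}
(a) If ${\lesssim}\in O$, each $c\in C(e)$ occurs in a good triple $(x,c,U)$.
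(b) If $\dnec\in O$, each $x\in T_e$ occurs in a good triple $(x,c,U)$.
\end{lemma}

\begin{proof}
We begin with two observations for the case $\dnec\in O$. Let $g\subseteq U$.

(i) Suppose that $R_g\cap\bigcap_{g\subseteq d\subseteq U}T_d=\emptyset$. By compactness there are sentences $\alpha_d$ with $T_d\subseteq|\alpha_d|$ and $R_g\cap\bigcap_d|\alpha_d|=\emptyset$. There are at most $k$ sets~$d$. Repeating conjuncts if necessary, we find in $\Gamma$ an instance of $\chi_k$ with this $g$ and with $U$ in place of~$e$.

(ii) Suppose that $(x,c,U)$ is good for no $c\in g$, and, if ${\lesssim}\in O$, that $g\subseteq C(U)$. Since $T_c\subseteq R_c$, each $c\in g$ has a set $d_c$ with $c\in d_c\subseteq U$ and $x\notin T_{d_c}$. The union $d$ of these sets satisfies $g\subseteq d\subseteq U$ and $x\notin T_d$.

Assume now that ${\lesssim}\in O$. Every $c\in C(U)$ occurs in a good triple $(x,c,U)$. If $\dnec\notin O$, this follows from (C1) and (C3). If $\dnec\in O$ and there were no such triple, then (i) with $g=\{c\}$ and $(\mathrm H'_k)$ would give $c\notin C(U)$. Hence $C(U)\subseteq e\subseteq U$, so $C(e)=C(U)$ by (C2). This proves~(a).

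For (b), suppose that $x$ occurs in no good triple $(x,c,U)$. By (ii), $x\notin T_d$ for some $d$ with $C(U)\subseteq d\subseteq U$. By (C2), $C(d)=C(U)=C(e)$. So $d\lesssim e$ and $e\lesssim d$ are in $\Gamma$, and (Rec) gives $T_d=T_e$. Thus $x\notin T_e$.

Finally let $O=\{\dnec\}$, and put $g=U\setminus e$. Observation (ii) applies to every $x\in W$, so the hypothesis of (i) holds. Then $(\mathrm H_k)$ gives $T_e\subseteq T_U$. By (ii) with $U$ in place of $g$, every member of $T_U$ occurs in a good triple $(x,c,U)$.\qed
\end{proof}

Build a partial order $M_e$ in three layers, writing a point as its label and cell. The first layer is the chain $(x_0,c_0)\prec(x_1,c_1)\prec\cdots$ chosen above. Above the whole chain, put an antichain with a point $(x,c)$ for each good triple $(x,c,U)$. Above each such point $(x,c)$, put a separate antichain with a point $(y,c)$ for each $y\in R_c$. Our model is the disjoint union of the $M_e$ for $e\subseteq X$. It has finite height.

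Every point of cell $c$ has its label in $R_c$. If $R_c\neq\emptyset$, the second layer of $M_c$ is non-empty. This follows from Lemma~\ref{lem:good} with (C3) or (D3), and is trivial if $O=\emptyset$. The third layer then realises all of~$R_c$. So the labels in $\sigma(d)$ are exactly the members of~$R_d$.

Let a point $(x,c)$ be minimal in $\sigma(d)$. It is not in a third layer, so $(x,c,U')$ is good, where $X\setminus U'$ is the set of cells below the point. Minimality means that $c\in d\subseteq U'$. Hence $x\in T_d$ and, by (C1), $c\in C(d)$, whenever these sets are defined. Conversely, the second layer of $M_d$ lies in $\min\sigma(d)$. By Lemma~\ref{lem:good}, the labels in $\min\sigma(d)$ are therefore exactly $T_d$, and the cells are exactly $C(d)$. The truth lemma follows by induction from~\eqref{eq:filters}.\qed

\subsubsection*{Completeness with conditionals.}
Suppose that the calculus contains $\mathbf T$. By (T1) and (T3), $\ty|\alpha|:=|\ty\alpha|$ is a well-defined operation on $\Alg$. For $a,b\in\Alg$ we have:
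\[
\begin{array}{ll@{\qquad}ll}
\text{(t1)}&\ty a\subseteq a, &\text{(t2)}&\ty a\cap\ty b\subseteq\ty(a\cup b),\\
\text{(t3)}&\ty a\subseteq b\Rightarrow a\cap\ty b\subseteq\ty a, &\text{(t4)}&\ty a=\emptyset\Rightarrow a=\emptyset,\\
\text{(t5)}&a\subseteq b\Rightarrow a\cap\ty b\subseteq\ty a.
\end{array}
\]
The last follows from (t1) and (t3). Fix a finite Boolean subalgebra $\Phi$ of $\Alg$ containing $\ty W$ and $|\alpha|$ for each subsentence $\alpha$ of~$\phi$.

Say that $x\in W$ \emph{clears} $b\in\Alg$ if there is no $a\in\Alg$ with $x\in a\setminus\ty a$ and $\ty a\subseteq b$. Informally, $x$ does not require a point of $b$ below it. Every $x$ clears $\emptyset$ by (t4), and every $x\in\ty b$ clears $b$ by (t3). A \emph{node} is a pair $(x,b)$ such that $x$ clears $b$, and $a\subseteq b$ for all $a\in\Phi$ with $x\in\ty a$. Its label is~$x$. The node is \emph{strict} if $x\in\ty b$ or $b=\emptyset$.

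\begin{lemma}\label{lem:node}
If $x$ clears $b$, there is a node $(x,b')$ with $b\subseteq b'$. If $x\in\ty b$ or $b=\emptyset$, it can be chosen strict.
\end{lemma}

\begin{proof}
If no $a\in\Phi$ has $x\in\ty a$, take $b'=b$. Otherwise let $m$ be the union of all such $a$, so that $x\in\ty m$ by (t2). It suffices to show that $x\in\ty(m\cup b)$, for then $b'=m\cup b$ works. Put $a=\ty m\setminus\ty(m\cup b)$. By (t1) and (t2),
\[a\cap\ty(a\cup b)\subseteq\ty m\cap\ty(a\cup b)\subseteq\ty(m\cup b).\]
So $a$ is disjoint from $\ty(a\cup b)$, and hence $\ty(a\cup b)\subseteq b$. If $x$ were in $a$, the set $a\cup b$ would show that $x$ does not clear~$b$. Thus $x\notin a$, as required.\qed
\end{proof}

We grow a \emph{tree} from a node $(x,b)$ as follows. For each $a\in\Phi$ with $\ty(a\cup b)\not\subseteq b$, choose $y\in\ty(a\cup b)\setminus b$. Add as a child a strict node $(y,b')$ with $a\cup b\subseteq b'$, and continue from each child. Since $y\in a\setminus b$, the set $b'$ includes more members of $\Phi$ than $b$ does. So the tree is finite.

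Call a disjoint union of finite trees of nodes a \emph{correct forest} if each of its nodes $(x,b)$ satisfies:
\begin{description}
\item[(F1)] every child $(y,b')$ has $y\notin b$ and $b\subseteq b'$;
\item[(F2)] for each $a\in\Phi$ with $\ty(a\cup b)\not\subseteq b$, some child has its label in~$a$.
\end{description}
The trees just grown satisfy both conditions. The points of a forest are the occurrences of nodes, and $\pi'\prec\pi$ means that $\pi'$ is a proper descendant of~$\pi$.

\begin{lemma}\label{lem:forest}
In a correct forest, for $a\in\Phi$, the minimal points among those labelled in $a$ are exactly the points labelled in~$\ty a$.
\end{lemma}

\begin{proof}
Consider a point $(x,b)$. By (F1), no point below it is labelled in~$b$. If $x\in\ty a$, then $x\in a\subseteq b$, so the point is minimal. If $x\in a\setminus\ty a$, then $x\notin\ty(a\cup b)$ by (t5). As $x$ clears $b$, we get $\ty(a\cup b)\not\subseteq b$, and (F2) supplies a child labelled in~$a$.\qed
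\end{proof}

The \emph{basic forest} has, for each $c\in X$ and $x\in R_c$, a tree grown from a strict node with label~$x$. Such a node exists by Lemma~\ref{lem:node} with $b=\emptyset$. The root gets cell~$c$. Any other point, with label $y$, gets some cell $c'$ with $y\in R_{c'}$. All nodes are strict, and the labels in $\sigma(e)$ are exactly~$R_e$. By~\eqref{eq:filters}, Lemma~\ref{lem:forest} and (T0), the steps of the truth lemma for $\Box_e$ and $\leadsto$ go through. This proves completeness for $\Lang(\leadsto)$, and finishes parts (1) and (2) of Theorem~\ref{thm:fragments}.

\begin{proof}[of Theorem~\ref{thm:fragments}(3)]
By $\mathbf E$, every defeasible sharpening is provably equivalent to a sentence without $\lesssim$. All the other operators respect provable equivalence, so we may assume that $\lesssim$ does not occur in~$\phi$. If $\dnec\notin O$, the basic forest suffices. Assume therefore that $\dnec\in O$.

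Taking $\beta=\top$ in (M2) gives $R_e\cap\ty W\subseteq T_e$. Taking $e=*$ and $\alpha=\top$ in (M1) then gives $T_*=\ty W$. For $Z\subseteq W$, let $\overline Z$ be the least member of $\Phi$ including~$Z$. Note that $\overline{Z\cap a}=\overline Z\cap a$ for $a\in\Phi$. For each of the two cells $c\in\{s,-s\}$, put $n_c=W\setminus\overline{R_{-c}}$. A \emph{$c$-tree} is a tree grown from a node $(y,b')$ with $y\in T_c$ and $n_c\subseteq b'$, in which the root gets cell $c$ and all other points get cell~$-c$. By (F1), these other points are labelled in $\overline{R_{-c}}$.

We enlarge the basic forest in two ways. First, each $y\in T_c$ clears $n_c$ by (M1). Using Lemma~\ref{lem:node}, add a separate $c$-tree with root label $y$, for every cell $c$ and every $y\in T_c$.

Second, let $(x,b)$ be a point of the basic forest with cell $c$ and $x\notin T_c$. We claim that some $y\in T_c\setminus b$ clears $b\cup n_c$. If $b=\emptyset$, any $y\in T_c$ will do, and one exists because $x\in R_c$. Otherwise $x\in\ty b$. If the claim fails, $T_c$ is covered by $b$ and the sets $a\setminus\ty a$ with $\ty a\subseteq b\cup n_c$. By compactness, finitely many such sets $a_i$ suffice. Let $a$ be their union. By (t1) and (t5), $\ty a\subseteq\bigcup_i\ty a_i$ and $a_i\setminus\ty a_i\subseteq a\setminus\ty a$. Hence
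\[R_{-c}\cap\ty a\subseteq b\qquad\text{and}\qquad T_c\subseteq b\cup(a\setminus\ty a).\]
Now (M2) gives $R_c\cap\ty b\subseteq T_c$, contradicting $x\notin T_c$. This proves the claim. Using Lemma~\ref{lem:node}, attach to $(x,b)$, as an extra child, the root $(y,b')$ of a $c$-tree with $b\cup n_c\subseteq b'$. Do this for every such point of the basic forest.

The resulting forest is correct. The set of labels in $\sigma(c)$ lies between $R_c$ and $\overline{R_c}$. The root of every $c$-tree is minimal in $\sigma(c)$. Any other minimal point of $\sigma(c)$ is either a point of the basic forest labelled in $T_c$, or a leaf of a $(-c)$-tree. By Lemma~\ref{lem:forest} with $a=W$, the label of such a leaf lies in
\[\overline{R_c}\cap\ty W=\overline{R_c\cap\ty W}\subseteq\overline{T_c}.\]
So the set of labels in $\min\sigma(c)$ lies between $T_c$ and $\overline{T_c}$.

A member of $\Phi$ includes $Z$ iff it includes $\overline Z$. Thus~\eqref{eq:filters} gives the steps of the truth lemma for $\Box_c$ and $\dnec_c$. For the index $*$, the labels in $\Pi$ are exactly $W$, and those in $\min\Pi$ are exactly $\ty W=T_*$. For the empty index, $R_{-*}=T_{-*}=\emptyset$. Lemma~\ref{lem:forest} handles the conditional.\qed
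\end{proof}

\begin{proof}[of Theorem~\ref{thm:full}]
(1) Let $\psi$ be valid, with indices $e_1,\dots,e_m$, and let $p_1,\dots,p_m$ be distinct atoms not in~$\psi$. Suppose that $\phi=\neg\psi\wedge\bigwedge_i\nm(e_i,p_i)$ is consistent in the calculus without (Name), and form its basic forest. Since $\nm(e_i,p_i)\in\Gamma$, the set $\sigma(e_i)$ consists of the points labelled in $|p_i|$. By Lemma~\ref{lem:forest}, $\min\sigma(e_i)$ consists of those labelled in $|\ty p_i|$. So (N1) and (N2) give the steps of the truth lemma for $\dnec$ and~$\lesssim$. Then $\phi$ is satisfiable, contrary to the validity of~$\psi$. Hence
\[\nm(e_1,p_1)\to(\cdots\to(\nm(e_m,p_m)\to\psi)\cdots)\]
is derivable, and $m$ applications of (Name) yield~$\psi$.

(2) Let $\phi$ be consistent. Choose $\Phi$ to contain also $|\ty_e\alpha|$ whenever $e$ is an index of $\phi$ and $\alpha$ is $\top$ or a subsentence of~$\phi$. Form the basic forest. Suppose that the truth lemma holds for such an $\alpha$. Put $a=|\ty_e\alpha|$ and $Q=\sigma(e)\cap\states\alpha$, and let $P$ be the set of points labelled in~$a$. We show that $P=\min Q$.

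By (S1) and (S2), $P\subseteq Q$. By (S1), $\ty a=a$, so $P$ is an antichain by Lemma~\ref{lem:forest}. It remains to find a point of $P$ below each point $(x,b)\in Q\setminus P$. Here $x\in(R_e\cap|\alpha|)\setminus a$. Suppose that $\ty(a\cup b)\subseteq b$. If $b=\emptyset$, then $a=\emptyset$ by (t4), contradicting (S4). Otherwise $x\in\ty b$ by strictness, so $x\in\ty(a\cup b)$ by (t3). Then (S3) with $|\beta|=a\cup b$ gives $x\in a$, again a contradiction. Thus $\ty(a\cup b)\not\subseteq b$, and (F2) supplies a child in~$P$.

With $P=\min Q$ established, (S0) gives the steps of the truth lemma for $\leadsto_e$, $\dnec_e$ and~$\lesssim$.\qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:limits}}

For a rule $\rho=\phi_1,\dots,\phi_k/\psi$, put $\hat\rho:=\Box_*(\phi_1\wedge\dots\wedge\phi_k)\to\psi$. This sentence has the same conditionals as $\rho$, and the same indices apart from~$*$.

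\begin{lemma}\label{lem:rule}
If a rule $\rho$ of $\Lang(O)$ is admissible and has an instance with valid premises, then $\hat\rho$ is valid.
\end{lemma}

\begin{proof}
Let the substitution $\tau$ make all premises valid. Put $\xi=\Box_*\bigwedge_i\phi_i$ and $\tau'(p)=(\xi\wedge p)\vee(\neg\xi\wedge\tau(p))$. In any SPSS, $\xi$ holds everywhere or nowhere. In the first case $\states{\tau'(\alpha)}=\states\alpha$ for all $\alpha$, and in the second $\states{\tau'(\alpha)}=\states{\tau(\alpha)}$. In both cases every $\tau'(\phi_i)$ holds everywhere. By admissibility $\tau'(\psi)$ is valid. So $\psi$ holds throughout every SPSS satisfying~$\xi$.\qed
\end{proof}

\begin{definition}
A \textbf{shadow} $\Sh$ consists of a finite non-empty strict partial order $(Y,<)$, sets $R_e,T_e\subseteq Y$ for $e\in\EE$ with $R_*=Y$, and a relation $L\subseteq\EE\times\EE$. Under a valuation $V:\mathcal P\to2^Y$, Boolean connectives and conditionals are evaluated on $(Y,<)$ as in an SPSS. The sentences $\Box_e\alpha$, $\dnec_e\alpha$ and $e\lesssim d$ hold at a point iff $R_e\subseteq\states\alpha$, $T_e\subseteq\states\alpha$ and $(e,d)\in L$, respectively. A sentence \textbf{holds in} $\Sh$ if it holds at all points under all valuations.
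\end{definition}

A frame $F=(\Pi,\sigma,\prec)$ and a surjection $h:\Pi\to Y$ determine a shadow $h[F]$ on $(Y,<)$, with
\[R_e=h[\sigma(e)],\qquad T_e=h[\min\sigma(e)],\qquad L=\{(e,d)\mid\min\sigma(e)\subseteq\sigma(d)\}.\]
Say that $h$ \emph{respects} $Z\subseteq Y$ if $\min_\prec h^{-1}(Z)=h^{-1}(\min_<Z)$. Call a point $\pi$ \emph{regular} if $h$ maps the set of points below $\pi$ onto the set of points below $h(\pi)$. For every $Z$, a regular point belongs to both sides of this equation or to neither.

\begin{lemma}\label{lem:shadow}
Let $\Sh$ be a shadow and $\mathcal C$ a set of admissible rules of $\Lang(O)$. Suppose that for each $\rho\in\mathcal C$ and each valuation $V$ on $\Sh$ there are a frame $F$ and a surjection $h$ onto $Y$ such that
\begin{enumerate}
\item $h[F]$ and $\Sh$ have the same $L$, and the same $R_e$ and $T_e$ for each index $e$ of~$\hat\rho$;
\item $h$ respects the extension in $(\Sh,V)$ of the antecedent of each occurrence of $\leadsto$ in~$\rho$.
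\end{enumerate}
Then every sentence derivable from $\mathcal C$ holds in~$\Sh$.
\end{lemma}

\begin{proof}
All lines of a derivation are valid. By Lemma~\ref{lem:rule}, $\hat\rho$ is therefore valid for every rule $\rho$ used in it. Given such a $\rho$ and a valuation $V$, take $F$ and $h$ as in the hypothesis. Let $M$ be $F$ with $\gamma(\pi)=\{p\mid h(\pi)\in V(p)\}$. By induction, $\states\alpha^M=h^{-1}(\states\alpha^{\Sh,V})$ for each subsentence $\alpha$ of $\hat\rho$. Condition~1 handles $\Box$, $\dnec$ and $\lesssim$, and condition~2 handles~$\leadsto$. As $h$ is onto, $\hat\rho$ holds everywhere under~$V$.

Thus $\hat\rho$ holds in $\Sh$. So do its substitution instances, since substitution amounts to a change of valuation. As $R_*=Y$, each step of the derivation preserves the property of holding in~$\Sh$.\qed
\end{proof}

In the next two proofs we specify a frame by assigning to each point a cell over the chosen symbols. All cells are inhabited, and all other symbols denote~$\Pi$. Every expression then denotes the union of a unique set of cells, and we identify it with that set.

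\begin{proof}[of Theorem~\ref{thm:cond}]
\emph{Validity.} If $\eta_n$ holds, each point of $v$ is minimal in some $\states{p_i\vee q}$. So no point satisfying $q$ lies below a point of~$v$.

Suppose that $\kappa_n$ holds. By $\neg(t\lesssim s)$, some point $\pi$ of $v$ is minimal in~$t$. By $s\cup t\lesssim s$, it is not minimal in $s\cup t$. So a point of $u$ lies below it. That point satisfies $q$, a contradiction.

Suppose that $\kappa'_n$ holds. Some $\pi$ minimal in $z$ satisfies $r$. It is not minimal in $t$, so some $\pi'\prec\pi$ is minimal in $t$, and $\pi'$ must lie in~$v$. As $\pi'$ satisfies $\bar p$, it is not minimal in $u\cup v$. So some $\pi''\prec\pi'$ is minimal in $u\cup v$, and $\pi''$ must lie in~$u$. No point of $u$ or $z$ is below $\pi''$, so $\pi''$ is minimal in~$s$. Hence it fails $l$ and satisfies $q$, a contradiction.

\emph{The shadow.} Put $w=b$ when treating $\kappa_n$, and $w=u$ when treating $\kappa'_n$. Let $F$ be the disjoint union of the following chains, each written as its sequence of cells from the least point upwards:
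\[
A_i=z\,w\,b^{i-1}\,v,\qquad B_i=b^{i+1}\,z\qquad(1\leq i\leq n),\qquad D=b^{n+2}\,u\,v\,z.
\]
Let $\omega$ be the point of $D$ with cell~$v$. Let $Y=\{-1,0,\dots,n+2\}$ with its usual order. For $1\leq j\leq n$, define $h_j$ by numbering each chain $-1,0,1,\dots$ from the bottom, skipping $\omega$, and setting $h_j(\omega)=j$. Thus the tops of $A_i$ and $B_i$ have value~$i$, and the last three points of $D$ have values $n+1$, $j$ and $n+2$. The map $h_j$ is onto, and every point other than $\omega$ is regular.

The shadow $h_j[F]$ does not depend on~$j$. To see this, it suffices to show that every contribution of $\omega$ to $R_e$ or $T_e$ is also made by another point. If $\omega\in\sigma(e)$, then the top of $A_j$ is in $\sigma(e)$. If $\omega\in\min\sigma(e)$, then $e$ contains $v$ and omits $b$ and~$u$. In that case the top of $B_j$ is minimal in $\sigma(e)$ if $e$ contains $z$, and the top of $A_j$ is minimal otherwise. Write $\Sh$ for the common shadow.

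\emph{Rules with fewer than $n$ conditionals.} The map $h_j$ respects every $Z\subseteq Y$ of which $j$ is not the least element. Only $\omega$ needs checking. If $j\notin Z$, then $\omega$ is on neither side of the equation. If $j\in Z$, then $Z$ has an element $i<j$, and some point below $\omega$ has value~$i$. Again $\omega$ is on neither side.

Under a given valuation, the antecedents of fewer than $n$ conditionals have fewer than $n$ least elements between them. Choose $j\in\{1,\dots,n\}$ different from all of these. Then $F$ and $h_j$ meet the conditions of Lemma~\ref{lem:shadow}. So everything derivable from admissible rules with fewer than $n$ conditionals each holds in~$\Sh$.

\emph{Failure in the shadow.} Put $V(p_i)=\{i\}$, $V(l)=\{0\}$, $V(q)=\{n+1\}$ and $V(r)=\{n+2\}$. Then $\eta_n$ is true, since $R_v=\{1,\dots,n\}$ and $i<n+1$ for $i\leq n$.

For $w=b$ we have $R_u=\{n+1\}$. Every point of $v$ lies above a point of $s$, so $s\cup t\lesssim s$ is true. The point $\omega$ is minimal in $t$, so $t\lesssim s$ is false. Thus $\kappa_n$ is true under~$V$.

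For $w=u$ we have $R_u=T_{u\cup v}=\{0,n+1\}$. Every point of $s$ with value $0$ lies above a point of $z$, so $0\notin T_s$. The only point with value $n+2$ is the top of $D$, which is minimal in $z$ and not in~$t$. Thus $\kappa'_n$ is true under~$V$.

This proves the underivability claims. Finally, the number of conditionals in the rules given by finitely many schemes is bounded. If $O$ contains $\lesssim$ or $\dnec$, then $\Lang(O)$ contains all the $\neg\kappa_n$ or all the $\neg\kappa'_n$, and so is not finitely axiomatisable.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:index}]
Choose $N$ symbols and three distinct cells $b,c,z$ over them. Let $K$ be the set of the remaining $2^N-3\geq1$ cells. With distinct atoms $q$ and $p_A$ for $A\subseteq K$, put
\[
\lambda:=\dposs_{K\cup z}q\ \wedge\ \dnec_{K\cup z\cup c}\neg q\ \wedge\ \Box_c\bigvee_{A\subseteq K}p_A\ \wedge\bigwedge_{A\subseteq K}\dnec_{A\cup c}\neg p_A.
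\]

\emph{Validity of $\neg\lambda$.} The first two conjuncts give a point $\pi$ that is minimal in $K\cup z$ but not in $K\cup z\cup c$. Some $\pi'\prec\pi$ is minimal in the latter, and it must lie in~$c$. By the third conjunct, $\pi'$ satisfies some~$p_A$. It is also minimal in $A\cup c$, contradicting the last conjunct.

\emph{The shadow.} Let $Y$ consist of a least element $\mathbf0$, a greatest element $\mathbf1$, and between them the subsets of $K$, pairwise incomparable. We describe a frame $F$ and maps $h_J$, for $J\subseteq K$, by writing each point as its cell and its value. For each $A\subseteq K$ and $a\in K$, the frame has a separate two-point chain
\[
(b,\mathbf0)\prec(a,A)\quad\text{if }a\notin A,\qquad\qquad
(a,\mathbf0)\prec(c,A)\quad\text{if }a\in A.
\]
It has one further component, with least point $(b,\mathbf0)$ and greatest point $(z,\mathbf1)$. Between these is an antichain consisting of a point $(b,A)$ for each $A\subseteq K$, and a point $\omega$ with cell~$c$. Set $h_J(\omega)=J$. All points are regular, so every $h_J$ respects every subset of~$Y$.

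Let $h$ be the common restriction of the $h_J$ to $\Pi\setminus\{\omega\}$. Define $\Sh$ by
\[R_e=h[\sigma(e)\setminus\{\omega\}],\qquad T_e=h[(\min\sigma(e))\setminus\{\omega\}],\]
where minima are taken in $F$, and with the relation $L$ given by~$F$.

\emph{Rules with few indices.} Call $e$ \emph{$J$-critical} if $c\in e$, $b\notin e$ and $e\cap K=J$. We claim that $\Sh$ and $h_J[F]$ have the same $R_e$ and $T_e$ unless $e$ is $J$-critical. If $c\notin e$, then $\omega\notin\sigma(e)$. If $b,c\in e$, then $\omega$ is not minimal in $\sigma(e)$, and the point $(b,J)$ already puts $J$ in~$R_e$. In the remaining non-critical case, $c\in e$, $b\notin e$, and some $a\in K$ belongs to exactly one of $e$ and~$J$. The top of the chain for $J$ and $a$ is then minimal in $\sigma(e)$, and already puts $J$ in both $R_e$ and~$T_e$. This proves the claim.

Each expression is critical for at most one $J$, and $*$ is critical for none. So if a rule $\rho$ has fewer than $2^{|K|}$ inequivalent indices, there is a $J$ for which no index of $\hat\rho$ is critical. By Lemma~\ref{lem:shadow}, everything derivable from admissible rules of this kind holds in~$\Sh$.

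\emph{Failure in the shadow.} Put $V(q)=\{\mathbf1\}$ and $V(p_A)=\{A\}$. The only point with value $\mathbf1$ is minimal in $K\cup z$ but, because of $\omega$, not in $K\cup z\cup c$. So the first two conjuncts of $\lambda$ are true. The third is true because $\mathbf0,\mathbf1\notin R_c$. Lastly, a point other than $\omega$ with value $A$ and cell in $A\cup c$ is the top of a chain $(a,\mathbf0)\prec(c,A)$ with $a\in A$. It is not minimal in $A\cup c$, so $A\notin T_{A\cup c}$. Thus $\lambda$ is true under~$V$.

The valid sentence $\neg\lambda$ therefore cannot be derived without a rule having at least $2^{|K|}=2^{2^N-3}$ inequivalent indices.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:class}]
The positive entries are Theorem~\ref{thm:fragments}. The negative entries of the last row are Theorem~\ref{thm:cond}. For the remaining entry, the number of indices in the rules given by finitely many schemes is bounded, whereas for infinite $\SSS$ Theorem~\ref{thm:index} applies with every $N\geq2$.\qed
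\end{proof}

\end{document}
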